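# How Fast Must Mobile Agents Move to Accelerate Gossip?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise gossip averaging is studied for $n$ static agents assisted by $m\le n$ mobile agents of finite speed. On the $\sqrt n\times\sqrt n$ torus, Sarwate and Dimakis found the averaging time to be $\Theta((n^2/m)\log\epsilon^{-1})$ when each mobile agent receives a fresh uniform location in every timeslot. It is shown here that independent stationary random walks making $v\ge 1/n$ steps per timeslot give averaging time
$$\Theta\Big(\frac{n^2}{1+m\min\{v,1\}}\log\epsilon^{-1}\Big),$$
uniformly in $m$, $v$ and $\epsilon\le1/64$. The earlier theorem is the case $v=\infty$. For $\epsilon\le 1/n$, the order is also determined on every large connected graph of bounded degree. For agents that cross the torus along random straight legs of equal duration, the order is determined when a leg lasts at most $n$ timeslots. For longer legs it is determined within a factor $\log n$, provided the speed is at least $1/n$ and $m/n$ is below a small constant.

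## I. Introduction

In gossip averaging, neighboring agents repeatedly replace their two values by the mean. The scheme needs no coordination, but on a two-dimensional grid of $n$ agents it takes $\Theta(n^2\log\epsilon^{-1})$ exchanges to reach accuracy $\epsilon$ [1], [2]. Sarwate and Dimakis [1, Thm. 4] proved that adding $m$ fully mobile agents to the torus divides this cost by $m$.

Their agents have no memory. Each can cross the network between two consecutive exchanges, although it takes part in only about one exchange in $n$. They left random walk mobility open, and conjectured that slower walks help less and that the memoryless model helps most. The difficulty is that memory correlates the values of the agents with their positions. The expected update matrix, on which their analysis rests, is the same at every speed and no longer determines the rate.

**Main Results:** Our first result determines the order of the averaging time on the torus for random walks of every speed $v\ge1/n$. The gain over the static network is of order $1+m\min\{v,1\}$. Mobility therefore starts to help when the mobile agents together make one step per exchange. It reaches its full effect when each of them does. For this network and these speeds, both parts of the conjecture hold up to constants.

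Our second result concerns motion along straight legs, where the location is not a Markov chain. With legs as long as the torus is wide, speed $n^{-1/2}$ already gives the full gain. Below that speed the contribution of the mobile agents falls quadratically, up to a logarithmic factor, for $v\ge 1/n$ and $m/n$ small. Our third result extends the random walk formula to all connected graphs of bounded degree, with matching bounds for $\epsilon\le1/n$.

Finite speed has been analyzed for information spreading [3]–[5], where a single contact delivers a whole message. For averaging, the analysis of static and mobile clients in [6] assumes connectivity over bounded time windows and obtains a rate that is exponentially small in the number of clients. The bound of [7] for Markovian networks concerns a different algorithm and is proportional to the mixing time of the network. Slowdown caused by lasting contacts is studied in [8]. We know of no earlier matching bounds in terms of the number and speed of the mobile agents.

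Our upper bounds on the torus start by averaging the update matrices over a window, as is done for dynamic graphs [9] and persistently excited systems [10]. This step loses a factor quadratic in the window length, so a window as long as the mixing time would give $v^2$ in place of $v$. We use short windows and show that the local links created in one window already satisfy a global Poincaré inequality. The proof combines the Sobolev and Hölder inequalities, a device from the random conductance model [11]. Our lower bounds use Dirichlet forms, as in [1], but on a state space that includes the environment, as in work on dynamical percolation [12], [13].

## II. Network model and preliminaries

### A. Time model

As in [1], [2], one exchange takes place in the whole network in each timeslot. All times and speeds are measured in timeslots.

### B. Network and mobility model

Let $G$ be a connected graph with vertex set $V$, $|V|=n$, and maximum degree $\Delta$. Let $\gamma$ be the smallest positive eigenvalue of its unnormalized Laplacian. The *torus* is the nearest-neighbor graph on $(\mathbb Z/\sqrt n\,\mathbb Z)^2$, for which $\gamma=\Theta(1/n)$.

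Every vertex $u$ carries a static agent, also called $u$. There are also $m$ mobile agents, indexed by $a$, with $1\le m\le n$. Put $N=n+m$. Agent $i$ has location $l_i(t)$ in slot $t$, and $\omega_t$ is the configuration of all locations. Two distinct agents are neighbors, written $i\sim j$, if their locations are equal or adjacent. Agent $i$ has $d_i$ neighbors.

The mobile agents move independently, and the gossip does not influence their motion. We consider two models, both started from uniform locations.

1. In the *random walk model* with speed $v$, each mobile agent crosses each incident edge at rate $v/\Delta$ in continuous time, and is observed at integer times. On the torus it makes $v$ steps per slot on average. The value $v=\infty$ means independent uniform locations, which is the full mobility of [1].

2. The *straight-leg model* on the torus has integer parameters $1\le\ell\le\sqrt n$ and $h\ge1$, and speed $v=\ell/h$. Agent $a$ has waypoints $z_a(j)=z_a(j-1)+\xi_a(j)$, where the $\xi_a(j)$ are independent and uniform on $\{-\ell,\dots,\ell\}^2$. In slot $(j-1)h+s$, with $1\le s\le h$, its position on the continuous torus is
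$$z_a(j-1)+\frac{s-1/2}{h}\,\xi_a(j).$$
Its location is the nearest vertex, with ties broken uniformly at random. If $2\ell+1=\sqrt n$, this is a random waypoint model with legs of equal duration.

In both models, the locations of the mobile agents in any one slot are independent and uniform. In particular $\mathbb E d_i$ is bounded in terms of $\Delta$, even after conditioning on the locations of two agents.

Throughout, $0<\epsilon\le1/64$ and $n$ exceeds a constant depending on $\Delta$. The positive constants $c,C$, and those implied by $O,\Omega,\Theta$, depend only on $\Delta$ and on the parameter $\kappa$ where it appears.

## III. Algorithm and main results

### A. The algorithm

We use the algorithm of [1]. In each slot the agents move, a uniformly chosen agent picks a uniformly chosen neighbor, and these two average their values. Let $x(t)\in\mathbb R^N$ be the vector of values and $\bar x$ its mean. The averaging time $T_{\rm ave}(\epsilon)$ is the least $t$ such that
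$$\mathbb P\big(\|x(t)-\bar x\mathbf 1\|\ge\epsilon\|x(0)\|\big)\le\epsilon$$
for every deterministic $x(0)\ne0$.

### B. Main results

All three results assume $v\ge1/n$.

- For random walks on the torus (Theorem 3),
$$T_{\rm ave}(\epsilon)=\Theta\Big(\frac{n^2\log\epsilon^{-1}}{1+m\min\{v,1\}}\Big).$$
- For straight legs (Theorem 4), the denominator becomes $1+m\min\{v\ell,1\}$ if $h\le n$. If $h>n$, the upper bound holds with denominator $1+mnv^2$. It is sharp within a factor $O(\log n)$ when $m/n$ is below a small constant.
- For random walks on any connected graph (Theorem 5),
$$c\Lambda^{-1}\log\epsilon^{-1}\le T_{\rm ave}(\epsilon)\le C\Lambda^{-1}\log(n/\epsilon),$$
where
$$\Lambda=\frac\gamma n\Big(1+m\min\Big\{v,\frac1{n\gamma}\Big\}\Big).\tag{1}$$

## IV. Upper and lower bounds on convergence time

### A. Convergence analysis

It suffices to consider unit vectors $x(0)\perp\mathbf 1$. If $i$ and $j$ average in slot $t$, then $x(t)=W_tx(t-1)$, where
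$$W_t=I-Q_t,\qquad Q_t=\tfrac12(e_i-e_j)(e_i-e_j)^T.$$
Both matrices are orthogonal projections, so
$$\|x(t-1)\|^2-\|x(t)\|^2=\|Q_tx(t-1)\|^2.\tag{2}$$
Given the trajectories, the $Q_t$ are independent with means $L_t=L(\omega_t)$, where
$$x^TL(\omega)x=\frac1{2N}\sum_i\frac1{d_i}\sum_{j\sim i}(x_i-x_j)^2.\tag{3}$$
This is the Laplacian of a connected weighted graph on the agents.

If $k$ neighbors of $j$ share a location, each of them has at least $k$ neighbors. Hence $\sum_{i\sim j}1/d_i\le\Delta+1$. In every configuration, $j$ therefore takes part in the exchange with probability at most
$$\alpha=(\Delta+2)/N.$$
Since $\frac12(x_i-x_j)^2\le x_i^2+x_j^2$, it follows that $\|L(\omega)\|\le\alpha$. Also, a vector supported on two agents is unchanged for $t$ slots with probability at least $(1-2\alpha)^t$. Thus
$$T_{\rm ave}(\epsilon)\ge cn\log\epsilon^{-1}.\tag{4}$$

We pass between probabilities and moments as follows. If $\mathbb E\|x(t)\|^2\le\epsilon^3$ for all unit $x(0)\perp\mathbf 1$, then $T_{\rm ave}(\epsilon)\le t$. If $t\ge T_{\rm ave}(\epsilon)$, then $\mathbb E\|x(t)\|\le2\epsilon$.

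### B. Lower bounds

Call the mobility *reversible in blocks of $h$ slots* if there is a stationary sequence of configurations $z(0),z(1),\dots$ with two properties.

- Given $z(j)$, the block $(\omega_{jh+1},\dots,\omega_{jh+h},z(j+1))$ is independent of the past, with a conditional law that does not depend on $j$.
- The sequence $(z(0),\omega_1,\dots,\omega_h,z(1))$ has the same law as its reversal.

For straight legs, take the waypoints. For random walks, take $h=1$ and let $z(j)$ be the configuration at time $j+\frac12$. When $v=\infty$, all these configurations are independent.

For $\mathbb R^N$-valued functions of the configuration, define
$$\langle F,F'\rangle_\pi=\mathbb E\,F(z(0))^TF'(z(0)),\qquad (SF)(z)=\mathbb E[W_h\cdots W_1F(z(0))\mid z(1)=z].$$
The operator $S$ is a contraction. It is self-adjoint by the reversal property, because
$$\langle F',SF\rangle_\pi=\mathbb E\,F'(z(1))^T(I-L_h)\cdots(I-L_1)F(z(0)).$$
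Regard $x(0)$ as a constant function. Induction then gives $\mathbb E[x(jh)\mid z(j)]=(S^jx(0))(z(j))$. The Dirichlet form of $S$ is $\mathcal D(F)=\langle F,(I-S)F\rangle_\pi$.

**Theorem 1.** *Let the mobility be reversible in blocks of $h$ slots, and let $x\perp\mathbf 1$ be a unit vector. Suppose that $\langle x,F\rangle_\pi=1$, $\|F\|_\pi^2\le2$ and $\mathcal D(F)\le\lambda$, where $\lambda>0$. If $\lambda\le1/24$ or $h\le n$, then*
$$T_{\rm ave}(\epsilon)\ge c\,(h/\lambda)\log\epsilon^{-1}.$$

*Proof.* If $\lambda>1/24$ and $h\le n$, use (4). Otherwise let $\Pi$ be the spectral projection of $S$ onto $[1-4\lambda,1]$. Then $\|F-\Pi F\|_\pi^2\le1/4$. Hence $\langle\Pi x,F\rangle_\pi\ge1/2$, and so $\|\Pi x\|_\pi^2\ge1/8$.

Start from $x(0)=x$, and let $j$ be the least even integer with $jh\ge T_{\rm ave}(\epsilon)$. Then
$$2\epsilon\ge\mathbb E\|x(jh)\|\ge\langle x,S^jx\rangle_\pi\ge\tfrac18(1-4\lambda)^j\ge\tfrac18e^{-8\lambda j}.$$
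As $16\epsilon\le\epsilon^{1/3}$, we get $j\ge(24\lambda)^{-1}\log\epsilon^{-1}>4$. Therefore $T_{\rm ave}(\epsilon)>(j-2)h\ge jh/2$. ∎

To estimate $\mathcal D(F)$ we let the test vector move with the agents. Write $L^+$ for the pseudoinverse of $L$.

**Lemma 1.** *Let $F_0=F(z(0))$ and $F_{h+1}=F(z(1))$, and let $F_1,\dots,F_h$ be vectors determined by the trajectories. Suppose all these vectors are orthogonal to $\mathbf 1$. Put $\delta_s=F_s-F_{s-1}$ and $q=\sum_{s=1}^h\|Q_sF_s\|^2$. Then*
$$\mathcal D(F)\le C\,\mathbb E\Big[q+\Big(\sum_{s=1}^{h+1}\|\delta_s\|\Big)^2\Big],\tag{5}$$
$$\mathcal D(F)\le C\,\mathbb E\Big[q+\sum_{s=1}^h\delta_s^TL_s^+\delta_s+\|\delta_{h+1}\|^2\Big].\tag{6}$$

*Proof.* Run the algorithm from $x(0)=F_0$. Put
$$w_s=x(s-1)-F_s,\qquad Y=\|w_{h+1}\|^2+\sum_{s=1}^h\|Q_sw_s\|^2.$$
By stationarity and (2),
$$2\mathcal D(F)=\mathbb E\Big[\|x(h)-F_{h+1}\|^2+\sum_{s=1}^h\|Q_sx(s-1)\|^2\Big]\le2\,\mathbb E[Y+q].$$
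We have $w_1+\delta_1=0$ and $w_{s+1}+\delta_{s+1}=W_sw_s-Q_sF_s$. The last two terms are orthogonal, so
$$\|w_{s+1}+\delta_{s+1}\|^2=\|w_s\|^2-\|Q_sw_s\|^2+\|Q_sF_s\|^2.$$
Summing gives, for $0\le t\le h$,
$$\|w_{t+1}\|^2+\sum_{s=1}^t\|Q_sw_s\|^2\le q-2\sum_{s=1}^{t+1}w_s^T\delta_s.\tag{7}$$
Let $M=\max_s\|w_s\|$ and $\rho=\sum_s\|\delta_s\|$. By (7), $M^2\le q+2M\rho$, so $M\le\sqrt q+2\rho$. Also $Y\le q+2M\rho$, which proves (5).

For (6), take $t=h$ in (7) and use
$$-2w_s^T\delta_s\le\tfrac12w_s^TL_sw_s+2\delta_s^TL_s^+\delta_s\qquad(s\le h).$$
For $s=h+1$ use the same inequality with $I$ in place of $L_s$. Given the trajectories, $w_s$ is independent of $Q_s$, so $\mathbb E\,w_s^TL_sw_s=\mathbb E\|Q_sw_s\|^2$. The terms containing $w$ thus total $\frac12\mathbb EY$ in expectation and can be moved to the left side. ∎

We use two test functions. Let $f$ be a unit eigenvector of the Laplacian of $G$ with eigenvalue $\gamma$.

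- The constant vector $x^f$ equals $f$ on the static agents and $0$ on the mobile agents.
- The vector $\phi(z)$ gives each agent the value of $f$ at its position in $z$, minus the mean of these $N$ values.

Both $F=x^f$ and $F=\phi$ satisfy $\langle x^f,F\rangle_\pi=1$ and $\|F\|_\pi^2\le1+m/n\le2$.

In either model, a given static agent and a given mobile agent exchange in a given slot with probability at most $C/n^2$. So (3) and (5), with all $F_s=x^f$, give
$$\mathcal D(x^f)\le Ch\Big(\frac\gamma n+\frac m{n^2}\Big).\tag{8}$$

**Corollary 1.** *In the random walk model on $G$, $T_{\rm ave}(\epsilon)\ge c\Lambda^{-1}\log\epsilon^{-1}$.*

*Proof.* Apply (5) with $h=1$, $F=\phi$ and $F_1=\phi(\omega_1)$. Each vertex holds $N/n$ agents on average, so
$$\mathbb Eq\le\frac1{2N}\cdot\frac Nn\sum_{u\in V}\ \sum_{u'\in V:\,u'\sim u}(f(u)-f(u'))^2=\frac\gamma n.$$
Each of $\delta_1,\delta_2$ comes from half a slot of motion. Hence
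$$\mathbb E\|\delta_s\|^2\le\frac{2m}n\big(1-e^{-v\gamma/(2\Delta)}\big)\le\frac{mv\gamma}{n}.$$
Thus $\mathcal D(\phi)\le C\gamma(1+mv)/n$. The smaller of this bound and (8) is at most $C\Lambda$, and Theorem 1 applies. ∎

### C. Upper bounds

In this subsection $G$ is the torus. The mobile agents move independently, but their motions need not be identically distributed, stationary, reversible or Markov. Let $p_a^{t,s}$ be the conditional law of $l_a(t+s)$ given the history of agent $a$ up to slot $t$. This history may include hidden variables, such as the next waypoint. Let $\mathcal F_t$ be generated by all these histories and the exchanges up to slot $t$.

**Theorem 2.** *Let $\kappa\ge1$ and let $\tau\ge1$ be an integer. Suppose that*
$$\frac1{\kappa n}\le p_a^{t,s}(u)\le\frac\kappa n\qquad\text{for all }a,\ u,\ t\ge0,\ s\ge\tau.\tag{M}$$
*Then $T_{\rm ave}(\epsilon)\le C(\tau+n^2)\log\epsilon^{-1}$.*

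*Suppose also that there are integers $b\ge n$ and $1\le r\le\sqrt n/2$ such that, for all $a,t$ and $b<s\le2b$,*
$$p_a^{t,s}(u)\le\frac\kappa{r^2}\ \text{ for all }u,\qquad p_a^{t,s}(u)\ge\frac1{\kappa r^2}\ \text{ if }|u-l_a(t)|_\infty\le4r.\tag{S}$$
*Then*
$$T_{\rm ave}(\epsilon)\le C\Big(\tau+\frac{b^2}{1+mr^2/n}\Big)\log\epsilon^{-1}.$$

The proof needs two lemmas. The first is a version of the standard window estimate (compare [10]) for random projections.

**Lemma 2.** *For fixed trajectories, $x(0)=x$ and any integer $b\ge1$,*
$$\|x\|^2-\mathbb E\|x(b)\|^2\ge\frac{\sum_{s=1}^bx^TL_sx}{4(1+\alpha b)^2}.$$

*Proof.* The left side is $D=\sum_{s\le b}\mathbb E\,x(s-1)^TL_sx(s-1)$. For $t\le b$,
$$x-x(t)=\sum_{s\le t}L_sx(s-1)+\sum_{s\le t}(Q_s-L_s)x(s-1).$$
The first sum has second moment at most $\alpha bD$, by Cauchy–Schwarz. The second is a martingale with second moment at most $D$. Hence $\mathbb E\|x-x(t)\|^2\le2(1+\alpha b)D$, and
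$$\sum_{s\le b}x^TL_sx\le2D+2\alpha\sum_{s\le b}\mathbb E\|x-x(s-1)\|^2\le4(1+\alpha b)^2D.\qquad∎$$

For the second lemma, put $k=\lfloor\sqrt n/r\rfloor\ge2$. Cut the torus into a $k\times k$ array of boxes with side lengths in $[r,2r)$. For a box $B$, let $B^+$ be the union of $B$ and the boxes adjacent to it in the $k\times k$ grid.

Suppose each mobile agent has a center $u_a\in V$ and a probability vector $p_a$ on $V$. Let $\mathcal N(u)$ consist of $u$ and its four adjacent vertices, and measure the crowding at $u$ by
$$\eta(u)=1+\sum_ap_a(\mathcal N(u)).$$
Define $\mathcal E=\sum_B\mathcal E_B$, where
$$\mathcal E_B(x)=\sum_{u\in B^+}\frac1{\eta(u)}\Big[\sum_{u'\in\mathcal N(u)}(x_u-x_{u'})^2+\frac1{r^2}\sum_{a:\,u_a\in B}(x_u-x_a)^2\Big].$$

**Lemma 3.** *Suppose that the pairs $(u_a,p_a)$ are independent and that, for all $a$ and $u$,*
$$\frac1{\kappa n}\le\mathbb P(u_a=u)\le\frac\kappa n,\qquad p_a(u)\le\frac\kappa{r^2},\qquad\mathbb Ep_a(u)\le\frac\kappa n.$$
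*Put $A=mr^2/n$. With probability at least $1/2$,*
$$\mathcal E(x)\ge c\,\frac{1+A}n\,\|x\|^2\qquad\text{for all }x\perp\mathbf 1.$$

The inequality holds for all $x$ at once, so it applies even when the values are correlated with the positions. Its proof allows some boxes to be overcrowded and others to contain no mobile agent.

*Proof.* Let $m_B$ be the number of centers in $B$, and put
$$H_B=\max_{u\in B^+}\eta(u),\qquad R_B=\frac{H_B}{1+m_B},\qquad \mu_B=|B|+m_B.$$
Let $y_B$ be the mean of $x$ over the static agents of $B$, and let $\Phi_B=\sum_{u\in B^+}(x_u-y_B)^2$.

*Step 1: one box.* Since $|B^+|\le20|B|$, any set $B\subseteq U\subseteq B^+$ and any real $\beta$ satisfy
$$\sum_{u\in U}(x_u-y_B)^2\le42\sum_{u\in U}(x_u-\beta)^2.\tag{9}$$
Apply this to each rectangle $U=B\cup B'$, with $B'$ adjacent to $B$ and $\beta$ the mean on $U$. A grid rectangle with sides at most $4r$ has Laplacian gap at least $c/r^2$. Hence $\Phi_B\le Cr^2H_B\mathcal E_B$.

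Next apply (9) with $U=B^+$ and $\beta=x_a$, and sum over the agents centered in $B$. This gives $m_B\Phi_B\le Cr^2H_B\mathcal E_B$. Adding the two estimates gives the first inequality below, and Jensen's inequality gives the other two:
$$\Phi_B\le Cr^2R_B\mathcal E_B,\qquad(y_B-y_{B'})^2\le\frac{\Phi_B}{r^2},\qquad\sum_{a:\,u_a\in B}(x_a-y_B)^2\le H_B\mathcal E_B.\tag{10}$$

*Step 2: joining the boxes.* Norms with a subscript are unnormalized norms over boxes or over adjacent pairs of boxes. Let $\bar y$ be the mean of the $y_B$. The Sobolev inequality on the $k\times k$ grid (Appendix A), followed by (10) and Hölder's inequality, gives
$$\|y-\bar y\|_4^2\le C\|\nabla y\|_{4/3}^2\le C\Big(\sum_B(R_B\mathcal E_B)^{2/3}\Big)^{3/2}\le C\|R\|_2\,\mathcal E.$$
For $x\perp\mathbf 1$ we have $\|x\|\le\|x-\bar y\mathbf 1\|$. Therefore
$$\begin{aligned}\|x\|^2&\le2\sum_B\big[\Phi_B+H_B\mathcal E_B+\mu_B(y_B-\bar y)^2\big]\\&\le C\big(r^2\|R\|_2+\|H\|_2+\|\mu\|_2\|R\|_2\big)\,\mathcal E(x).\end{aligned}\tag{11}$$

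*Step 3: moments.* The variables $r^2p_a(\mathcal N(u))/(5\kappa)$ are independent, lie in $[0,1]$, and have total mean at most $r^2$. The exponential Markov inequality gives
$$\mathbb P(\eta(u)>1+5\kappa t)\le e^{-r^2(t-2)}.$$
Since $|B^+|\le20r^2$, a union bound gives $\mathbb P(H_B>1+5\kappa t)\le20e^{3-t}$ for $t\ge3$. So $\mathbb EH_B^4\le C$.

The count $m_B$ is a sum of independent indicators with mean $\Theta(A)$, and $A\le r^2$. Hence $\mathbb E\mu_B^2\le Cr^4$. The Chernoff bound for the lower tail gives $\mathbb E(1+m_B)^{-4}\le C(1+A)^{-4}$. By Cauchy–Schwarz, $\mathbb ER_B^2\le C(1+A)^{-2}$.

By Markov's inequality, with probability at least $1/2$ we have simultaneously
$$\|H\|_2\le Ck,\qquad\|\mu\|_2\le Ckr^2,\qquad\|R\|_2\le\frac{Ck}{1+A}.$$
The factor in (11) is then at most $C(k+k^2r^2/(1+A))$. This is at most $Cn/(1+A)$, because $k^2r^2\le n$ and $1+A\le2r^2$. ∎

*Proof of Theorem 2.* We first reduce the theorem to an estimate on one window. Suppose that $b'\ge1$ and $\theta\in(0,1]$ have the following property. Whenever $t'\ge t+\tau$, there is an event $\mathcal G$ with $\mathbb P(\mathcal G\mid\mathcal F_t)\ge1/2$ and
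$$\mathbb E\big[\|x(t')\|^2-\|x(t'+b')\|^2\mid\mathcal F_t\big]\ge\theta\,\mathbb E\big[1_{\mathcal G}\|x(t')\|^2\mid\mathcal F_t\big].\tag{12}$$
Condition on $\mathcal F_t$ and rescale so that $\|x(t)\|=1$. Put $J=\lceil1/\theta\rceil$ and $Y=\|x(t+\tau+Jb')\|^2\le1$. For $t'=t+\tau+jb'$ with $0\le j<J$, the right side of (12) is at least $\theta(\mathbb EY-\frac12)$. Summing gives
$$1-\mathbb EY\ge\theta J(\mathbb EY-\tfrac12),$$
so $\mathbb EY\le3/4$. Iterating, we obtain
$$T_{\rm ave}(\epsilon)\le C(\tau+b'/\theta)\log\epsilon^{-1}.\tag{13}$$

For the first assertion, take $r=1$, let $u_a=l_a(t'+1)$, and let $p_a$ be the point mass at $u_a$. By (M), Lemma 3 applies conditionally on $\mathcal F_t$. Let $\mathcal G$ be the event that its inequality holds. Here $d_u\le4\eta(u)$, so (3) gives $x^TL_{t'+1}x\ge(c/n)\mathcal E(x)$. Thus (12) holds with $b'=1$ and $\theta=c/n^2$.

For the second assertion, take
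$$u_a=l_a(t'),\qquad p_a=\frac1b\sum_{b<s\le2b}p_a^{t',s}.$$
By (M), (S) and the tower property, Lemma 3 again applies conditionally on $\mathcal F_t$. Its event $\mathcal G$ now belongs to $\mathcal F_{t'}$.

Define $\eta_s$ from the laws $p_a^{t',s}$, so that $\eta$ is the average of the $\eta_s$. Given $\mathcal F_{t'}$, the mean of $d_u$ in slot $t'+s$ is at most $5\eta_s(u)$. This remains true if we also condition on one mobile agent being at $u$. By (3) and Jensen's inequality,
$$x^T\mathbb E[L_{t'+s}\mid\mathcal F_{t'}]\,x\ge\frac cn\sum_u\frac1{\eta_s(u)}\Big[\sum_{u'\in\mathcal N(u)}(x_u-x_{u'})^2+\sum_ap_a^{t',s}(u)(x_u-x_a)^2\Big].$$
If $u_a\in B$ and $u\in B^+$, then (S) gives $p_a^{t',s}(u)\ge1/(\kappa r^2)$. Moreover $\sum_s1/\eta_s(u)\ge b/\eta(u)$, and each $u$ lies in at most five sets $B^+$. Summing over $b<s\le2b$ therefore gives at least $(cb/n)\mathcal E(x)$.

Apply Lemma 2 to the $2b$ slots after $t'$, and average over the trajectories. On $\mathcal G$,
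$$\mathbb E\big[\|x(t')\|^2-\|x(t'+2b)\|^2\mid\mathcal F_{t'}\big]\ge c\,\frac{n^2}{b^2}\cdot\frac bn\cdot\frac{1+A}n\,\|x(t')\|^2.$$
So (12) holds with $b'=2b$ and $\theta=c(1+A)/b$, and (13) completes the proof. ∎

## V. Examples revisited

### A. The torus

We verify (M) and (S) with the following standard estimate, proved in Appendix B.

**Lemma 4.** *There is an absolute integer $j_0\ge3$ with the following property. Let $Z$ have variance $\sigma^2$ and be either*

- *the displacement of a continuous-time simple random walk on $\mathbb Z$, with $\sigma^2\ge1/2$, or*
- *a sum of $j\ge j_0$ independent uniform variables on $\{-\ell,\dots,\ell\}$.*

*Put $\sigma_*=\min\{\sigma,\sqrt n\}$. Then $\mathbb P(Z\equiv z\bmod\sqrt n)$ is at most $C/\sigma_*$ for every integer $z$, and at least $c/\sigma_*$ if $|z|\le6\sigma$.*

#### 1) Random walk mobility

**Theorem 3.** *In the random walk model on the torus, with $1\le m\le n$ and $1/n\le v\le\infty$,*
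$$T_{\rm ave}(\epsilon)=\Theta\Big(\frac{n^2}{1+m\min\{v,1\}}\log\epsilon^{-1}\Big).$$

*Proof.* The lower bound is Corollary 1 with $\gamma=\Theta(1/n)$. For the upper bound take
$$b=n,\qquad r=\big\lfloor\min\{\sqrt{nv},\sqrt n/2\}\big\rfloor,\qquad\tau=1+\lfloor2n/v\rfloor.$$
For $v=\infty$, conditions (M) and (S) are immediate. For finite $v$, the two coordinates of the displacement over $s$ slots are independent with variance $\sigma^2=vs/2$. If $s\ge\tau$, then $\sigma\ge\sqrt n$. If $n<s\le2n$, then $\sigma^2\ge1/2$, $\sigma_*=\Theta(r)$ and $4r\le6\sigma$. Lemma 4 therefore gives (M) and (S) with an absolute $\kappa$.

Finally, $mr^2/n=\Theta(m\min\{v,1\})$ and
$$\tau\,(1+m\min\{v,1\})\le C(n/v+mn)\le Cn^2.$$
The second bound of Theorem 2 gives the result. ∎

#### 2) Straight-leg mobility

**Theorem 4.** *Consider the straight-leg model with $1\le m\le n$ and $v=\ell/h\ge1/n$.*

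*(a) If $h\le n$, then*
$$T_{\rm ave}(\epsilon)=\Theta\Big(\frac{n^2\log\epsilon^{-1}}{1+m\min\{v\ell,1\}}\Big).$$

*(b) If $h>n$, then*
$$T_{\rm ave}(\epsilon)=O\Big(\frac{n^2\log\epsilon^{-1}}{1+mnv^2}\Big).$$
*If moreover $m\le c_0n$, for a suitable absolute $c_0>0$, then*
$$T_{\rm ave}(\epsilon)=\Omega\Big(\frac{n^2\log\epsilon^{-1}}{1+m\min\{v\ell,\ nv^2\log n\}}\Big).$$

*Proof of the upper bounds.* Include the current leg in an agent's history, and put $l_a(0)=z_a(0)$. For $s\ge(j_0+2)h$, write
$$l_a(t+s)-l_a(t)=Z+Z'.$$
Here $Z$ is the displacement over the $j\in[s/h-2,\,s/h]$ legs strictly between those containing slots $t$ and $t+s$. It is independent of the history and of $Z'$, and $|Z'|_\infty\le2\ell$. Its coordinates are independent with variance $\sigma^2=j\ell(\ell+1)/3\ge\ell^2$.

Lemma 4 gives (M) with $\tau=O(hn/\ell^2)=O(n/(v\ell))$. Since $\tau(1+mv\ell)\le Cn^2$, the term $\tau$ is absorbed in both claimed upper bounds.

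Take $b=\max\{n,(j_0+2)h\}$ and $r=\lfloor\min\{\sigma_{\min},\sqrt n/2\}\rfloor$, where $\sigma_{\min}$ is the least value of $\sigma$ for $b<s\le2b$. Then $4r+2\ell\le6\sigma$ and $\sigma_*=\Theta(r)$. So Lemma 4 gives (S), with
$$r^2=\Theta(\min\{n,\ell^2b/h\}).$$
If $h\le n$, then $b=\Theta(n)$ and $r^2/n=\Theta(\min\{1,v\ell\})$, so Theorem 2 gives the upper bound in (a). If $h>n$, then $b=\Theta(h)$ and $r=\Theta(\ell)$. The two bounds of Theorem 2 together give $O(\min\{n^2,n/(mv^2)\}\log\epsilon^{-1})$, as required in (b).

*Proof of the lower bounds.* Take $f(\zeta)=\sqrt{2/n}\cos(2\pi\zeta_1/\sqrt n)$, defined on the continuous torus. Its first derivatives are $O(1/n)$ and its second derivatives are $O(n^{-3/2})$. In Lemma 1 let $F=\phi$, and let $F_s$ be $\phi$ evaluated at the unrounded positions in slot $s$.

Exchanging agents are at bounded distance, so $q\le Ch/n^2$. Also $\|\delta_s\|\le C\sqrt m\,v/n$. By (5),
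$$\mathcal D(\phi)\le C\,\frac{h+m\ell^2}{n^2}=Ch\,\frac{1+mv\ell}{n^2}.\tag{14}$$
Together with (8) and Theorem 1, this proves (a).

Now let $h>n$, so that $v\le1$, and fix $s\le h$. Up to a multiple of $\mathbf 1$, we have $\delta_s=\sum_a\beta_ae_a$, where Taylor's formula gives
$$\beta_a=\nabla f(l_a(s))\cdot\xi_a(1)/h+O(vn^{-3/2}).$$
For $s=1$ the main term is halved. Since $z_a(0)$ is uniform, $\xi_a(1)$ is independent of $l_a(s)$, and it has mean zero. Given $\omega_s$, the $\beta_a$ are therefore independent, of size $O(v/n)$, and have means $O(vn^{-3/2})$. Hence
$$\mathbb E[\delta_s^TL_s^+\delta_s\mid\omega_s]\le C\Big(\frac{v^2}{n^2}+\frac{mv^2}{n^3}\Big)\sum_a(L_s^+)_{aa}.\tag{15}$$

The effective resistance between agents $a$ and $j$ is $(e_a-e_j)^TL_s^+(e_a-e_j)$. Its average over $j$ is at least $(L_s^+)_{aa}$. To bound it, condition on the locations of $a$ and $j$. Any two vertices of the unweighted torus are joined by a unit flow of energy $O(\log n)$ [15]. Extend such a flow by the edges joining $a$ and $j$ to the static agents at their locations. By (3), an edge with static endpoint $u$ has resistance at most $2Nd_u$, whose conditional mean is $O(n)$. Thomson's principle now gives $\mathbb E(L_s^+)_{aa}\le Cn\log n$.

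Substituting in (15) and (6), we get
$$\mathcal D(\phi)\le Ch\,\frac{1+mnv^2\log n}{n^2}.\tag{16}$$
Since $h\le n^{3/2}$, the bound (14) is at most $C(n^{-1/2}+m/n)$. This is at most $1/24$ when $n$ is large and $m\le c_0n$. Apply Theorem 1 with the smaller of (14) and (16). ∎

### B. Graphs of bounded degree

**Theorem 5.** *Consider the random walk model on a connected graph of maximum degree $\Delta$, with $1\le m\le n$ and $1/n\le v\le\infty$. With $\Lambda$ as in (1),*
$$c\Lambda^{-1}\log\epsilon^{-1}\le T_{\rm ave}(\epsilon)\le C\Lambda^{-1}\log(n/\epsilon).$$
*In particular, $T_{\rm ave}(\epsilon)=\Theta(\Lambda^{-1}\log\epsilon^{-1})$ for $\epsilon\le1/n$.*

*Proof.* The lower bound is Corollary 1. Let $K$ be the transition operator of $(\omega_t)$. It is self-adjoint and nonnegative, with spectral gap
$$g=1-e^{-v\gamma/\Delta}\ge c\min\{1,v\gamma\}.$$
Let $U$ be a function of the configuration with values in $\mathbf 1^\perp$. Write $\bar U=\mathbb EU$ and $\tilde U=U-\bar U$. We claim that
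$$c\Lambda\|U\|_\pi^2\le\langle U,LU\rangle_\pi+g\|\tilde U\|_\pi^2.\tag{17}$$
It suffices to prove this separately for the two summands of
$$\Lambda=\frac\gamma n+\frac m{n^2}\min\{1,nv\gamma\}.$$

*The mobile term.* By (3) and Jensen's inequality, $\mathbb EL$ gives every pair $(a,u)$ weight at least $c/n^2$. The complete bipartite graph with parts of sizes $m$ and $n$ has Laplacian gap $m$. Hence
$$c\frac m{n^2}\|\bar U\|^2\le\langle\bar U,L\bar U\rangle_\pi\le2\langle U,LU\rangle_\pi+2\alpha\|\tilde U\|_\pi^2.$$
It follows that $(m/n^2)\|U\|_\pi^2\le C\langle U,LU\rangle_\pi+(C/n)\|\tilde U\|_\pi^2$. Multiplying by $\min\{1,nv\gamma\}$ proves (17) for the second summand.

*The static term.* Let $\mu=n^{-1}\sum_{u\in V}\bar U_u$. For adjacent vertices $u,u'$, Cauchy–Schwarz gives
$$(\bar U_u-\bar U_{u'})^2\le\mathbb E[d_u]\ \mathbb E[(U_u-U_{u'})^2/d_u].$$
The same argument applies to a mobile agent and the static agent at its location. Summing and using (3), we obtain
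$$\gamma\sum_{u\in V}(\bar U_u-\mu)^2+\sum_a\big(\mathbb E[U_a-U_{l_a}]\big)^2\le Cn\langle U,LU\rangle_\pi.$$
Since $l_a$ is uniform,
$$\bar U_a-\mu=\mathbb E[U_a-U_{l_a}]+\langle\tilde U,\,e_{l_a}-\mathbb Ee_{l_a}\rangle_\pi.$$
The functions $e_{l_a}-\mathbb Ee_{l_a}$ are orthogonal by independence, and have norm at most one. By Bessel's inequality, the squares of the last terms sum to at most $\|\tilde U\|_\pi^2$. Using $\|\bar U\|\le\|\bar U-\mu\mathbf 1\|$ and $\gamma\le2\Delta$, we conclude that
$$\|U\|_\pi^2\le C\frac n\gamma\langle U,LU\rangle_\pi+3\|\tilde U\|_\pi^2.$$
As $v\ge1/n$, we have $g\ge c\gamma/n$. This completes the proof of (17).

*Decay of the error.* Let $F$ take values in $\mathbf 1^\perp$ and put $U=KF$. Then $\|F\|_\pi^2-\|U\|_\pi^2\ge g\|\tilde U\|_\pi^2$. By (17),
$$\|F\|_\pi^2-\langle U,(I-L)U\rangle_\pi\ge c\Lambda\|U\|_\pi^2,$$
and therefore
$$\langle KF,(I-L)KF\rangle_\pi\le(1+c\Lambda)^{-1}\|F\|_\pi^2.\tag{18}$$

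We use the usual second-moment recursion for Markov jump linear systems [14]. Put $\Sigma_t(\omega)=\mathbb E[x(t)x(t)^T\mid\omega_t=\omega]$. By reversibility,
$$\Sigma_t(\omega)=\mathbb E[W_t\,(K\Sigma_{t-1})(\omega)\,W_t\mid\omega_t=\omega].$$
Give matrices the Frobenius norm, in which $\|W_tXW_t\|\le\|W_tX\|$. By Jensen's inequality, $\|\Sigma_t\|_\pi^2$ is at most the sum of the left side of (18) over the columns $F$ of $\Sigma_{t-1}$. Thus $\|\Sigma_t\|_\pi^2\le(1+c\Lambda)^{-t}$, and
$$\mathbb E\|x(t)\|^2=\mathbb E\operatorname{tr}\Sigma_t\le\sqrt N\,(1+c\Lambda)^{-t/2}.$$
Since $\Lambda\le C/n$, this is at most $\epsilon^3$ once $t\ge C\Lambda^{-1}\log(n/\epsilon)$. ∎

For example, on the cycle with $\epsilon\le1/n$, the averaging time has order $n^3\log\epsilon^{-1}/(1+m\min\{v,n\})$.

## VI. Discussion and future directions

For random walks, the gain in Theorem 3 increases with speed until it reaches that of the memoryless model, as conjectured in [1]. Across different mobility models, however, mixing time does not predict the gain. Take $\sqrt n$ odd and $m=\sqrt n$.

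- Random walks with $v=n^{-1/3}$ mix in $\Theta(n^{4/3})$ slots. By Theorem 3, they average in $\Theta(n^{11/6}\log\epsilon^{-1})$ slots.
- Waypoint agents with $2\ell+1=\sqrt n$ and $h=\lceil n^{5/4}\rceil$ forget their past within $3h$ slots. By Theorem 4, they need $\Omega((n^2/\log n)\log\epsilon^{-1})$ slots to average.

The agents that mix faster are polynomially less useful.

Three gaps remain. We have not removed the factor $\log n$ or the restriction $m\le c_0n$ from Theorem 4(b). On general graphs we do not know whether $\log(n/\epsilon)$ can be replaced by $\log\epsilon^{-1}$, as it can on the torus. We also make no claim of sharpness for $v<1/n$, where crowds of nearly frozen agents can reduce the exchange rate across static edges for a long time.

## Appendix

### A. The Sobolev inequality

Let $\psi$ be a function on the $k\times k$ grid. At each point, $|\psi|$ is at most its mean along the row plus the total variation of $\psi$ along that row. The same holds for the column. Multiplying these bounds and summing over all points gives
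$$\|\psi\|_2\le k^{-1}\|\psi\|_1+\|\nabla\psi\|_1.\tag{19}$$
Let $y$ have mean zero. Joining each pair of points by a row and a column shows that $\|y\|_1\le k\|\nabla y\|_1$. Hence
$$\|y\|_2\le2\|\nabla y\|_1\le C\sqrt k\,\|\nabla y\|_{4/3}.$$
Now apply (19) to $\psi=y^2$ and use Hölder's inequality:
$$\|y\|_4^2\le C\|\nabla y\|_{4/3}^2+C\|y\|_4\|\nabla y\|_{4/3}.$$
Therefore $\|y\|_4\le C\|\nabla y\|_{4/3}$.

### B. Proof of Lemma 4

In the first case $Z$ is a difference of independent Poisson variables. In both cases its mass function $\nu$ is a convolution of log-concave sequences and is symmetric. So $\nu$ is log-concave and nonincreasing in $|z|$.

Put $M=\nu(0)$ and $z_0=\lceil1/M\rceil$. Since $(2z_0+1)\nu(z_0)\le1$, we have $\nu(z_0)\le M/2$. Log-concavity gives $\nu(iz_0)\le2^{-i}M$ for $i\ge 0$. Hence $\sigma^2\le C/M^2$, that is, $\nu(0)\le C/\sigma$.

In the second case, the Berry–Esseen theorem gives $\mathbb P(6\sigma\le Z\le7\sigma)\ge c$ for $j\ge j_0$, uniformly in $\ell$. In the first case, the central limit theorem gives the same for large $\sigma$. Monotonicity then yields $\nu(z)\ge c/\sigma$ for $|z|\le6\sigma$. For the remaining bounded range of $\sigma$ in the first case, this follows from positivity and continuity.

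Finally, reduce modulo $\sqrt n$. By monotonicity, each residue class has mass at most $2\nu(0)+1/\sqrt n\le C/\sigma_*$. A class that meets $[-6\sigma,6\sigma]$ has at least $\sigma/\sigma_*$ representatives there, so its mass is at least $c/\sigma_*$. ∎
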